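# Locally private trend estimation with Gaussian long-memory errors: exact minimax risk and asymptotic sufficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

A trend in a periodic Sobolev ball of order $s>1/2$ is observed with stationary Gaussian errors of unit variance. Their spectral density is known, positive, and continuous apart from a pole of order $2d\in(0,1)$ at zero. The observations can be accessed only under $\varepsilon_n$-local differential privacy, with arbitrary interaction. For $n\varepsilon_n^2\to\infty$ we find the exact asymptotic minimax integrated mean square error. Privacy acts like added white noise of variance $2\pi/\varepsilon_n^2$, and a two-round M-smoother based on signs is optimal. Privacy thus costs nothing, not even in the constant, exactly when $\varepsilon_n n^{2sd/(2s+1-2d)}\to\infty$. For fixed $\varepsilon$, $s>3d$ and a spectral density obeying a derivative bound, private data can be asymptotically equivalent to the raw series, in Le Cam's sense, if and only if $d>1/(8s+2)$.

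## 1 Introduction

Let the observations be

$$y_i=g(t_i)+Z_i,\qquad t_i=i/n,\quad i=1,\dots,n, \tag{1}$$

with an unknown smooth trend $g$ and a centred stationary Gaussian process $Z_i$ with unit variance and memory parameter $d$. Beran, Ghosh & Sibbertsen (2000), extending work of Beran (1991) on constant $g$, found that for $d>0$ all kernel M-estimators with a regular score of Hermite rank one share one limit law. A bounded function of each residual therefore does as well as the residual itself. We ask how much further the individual observations can be degraded before anything is lost, and what exactly is lost beyond that point.

The question arises in practice when $y_i$ is a confidential value belonging to a holder $i$, who releases only randomized messages. An *$\varepsilon$-protocol* produces a transcript $X$ whose conditional density given $y$, with respect to some measure $\nu$, has the form

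$$\prod_{i=1}^n q_i(x,y_i),\qquad 0<q_i(x,u)\le e^{\varepsilon}q_i(x,u')\quad\text{for all } i,x,u,u', \tag{2}$$

with jointly measurable $q_i$. This is local differential privacy with full interaction. Holders may speak repeatedly and in any order, and $q_i$ is the product of the conditional densities of the messages of holder $i$.

For independent errors every fixed $\varepsilon$ increases the asymptotic minimax risk. Under long memory, and the assumptions of Section 2, the picture is different. Let $b_n$ be the order of the optimal bandwidth for the raw data. There are two thresholds.

- The minimax risk is asymptotically unchanged if and only if $\varepsilon_n\gg(nb_n)^{-d}$. We obtain the exact risk on both sides of this threshold and across it, provided $n\varepsilon_n^2\to\infty$.
- At $b_n^{-1/4}(nb_n)^{-d}$ the transcript can become asymptotically sufficient, so that nothing is lost in any decision problem with bounded loss. For bounded $\varepsilon_n$, and under the extra smoothness conditions of Theorem 3, we locate this threshold within a factor $\log n$. For fixed $\varepsilon$ this gives an exact criterion.

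Without privacy, optimal rates under long memory go back to Hall & Hart (1990) and exact constants on ellipsoids to Pinsker (1980). Schmidt-Hieber (2014) studies asymptotic equivalence under fractional noise. For independent private data, Duchi, Jordan & Wainwright (2018) give minimax rates, Barnes, Chen & Özgür (2020) give Fisher information bounds, and Steinberger (2024) gives a parametric efficiency theory. Issartel & Roueff (2026) treat private Gaussian time series, with the spectral density as the target.

The closest result is that of Kalinin & Steinberger (2024). For a constant mean, independent normal data and high privacy, they show that randomized response (Warner 1965) applied to signs is efficient. We borrow the two-round design from them and from Joseph et al. (2019). With dependent data, information no longer adds up over holders, and a protocol can use one holder's answers to predict another's error. Theorem 1 deals with this. We know of no earlier exact private risk, or sufficiency result, for model (1). Other borrowed devices are credited where they are used.

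## 2 Asymptotic results

Put $\alpha=1-2d$, $\bar k=\max(|k|,1)$ and $m_n=n^{\alpha/(2s+\alpha)}=1/b_n$. Let $\Sigma$ be the covariance matrix of $(Z_1,\dots,Z_n)$. Define

$$\mathcal G=\Big\{g=\sum_{k\in\mathbb Z}\theta_ke^{2\pi \mathrm ikt}\ \text{real}:\ \sum_k\bar k^{2s}|\theta_k|^2\le Q\Big\},\qquad r_n(\varepsilon)=\inf\ \sup_{g\in\mathcal G}E\int_0^1(\hat g-g)^2dt.$$

The infimum is over all $\varepsilon$-protocols and estimators $\hat g(X)$. We write $r_n(\infty)$ for the minimax risk based on $y$.

Assumptions:

- $s>1/2$ and $Q>0$;
- $\operatorname{cov}(Z_i,Z_{i+k})=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{\mathrm ik\lambda}f(\lambda)d\lambda$, with $f$ even, and positive and continuous on $(0,\pi]$;
- $f(\lambda)\sim c_f|\lambda|^{-2d}$ as $\lambda\to0$, where $c_f>0$ and $0\le d<1/2$;
- $s$, $Q$ and $f$ are known.

**Theorem 1** *There is a function $\tau^2(\varepsilon)\in(0,2\pi/\varepsilon^2]$, depending only on $f$, with $\varepsilon^2\tau^2(\varepsilon)\to2\pi$ as $\varepsilon\to0$ and the following property. For every $n$, every $\varepsilon$-protocol and $y\sim N(\mu,\Sigma)$, the Fisher information of $X$ for $\mu\in\mathbb R^n$ satisfies*

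$$\mathcal I(\mu)\le\big(\Sigma+\tau^2(\varepsilon)I\big)^{-1}.$$

For $A\ge0$ let $v_k=n^{-1}\{c_f(2\pi\bar k/n)^{-2d}+A\}$. Define $m>1$, the weights $w_k$ and Pinsker's risk $R_n(A)$ by

$$\sum_kv_k\bar k^s(m^s-\bar k^s)_+=Q,\qquad w_k=\big(1-(\bar k/m)^s\big)_+,\qquad R_n(A)=\sum_kv_kw_k. \tag{3}$$

If $A/n\to0$, then $m\to\infty$. With $F=c_f(2\pi m/n)^{-2d}$, Riemann sums give

$$Q\sim\frac{2sm^{2s+1}}n\Big\{\frac F{(s+\alpha)(2s+\alpha)}+\frac A{(s+1)(2s+1)}\Big\},\qquad R_n(A)\sim\frac{2sm}n\Big\{\frac F{\alpha(s+\alpha)}+\frac A{s+1}\Big\}.$$

In particular,

$$R_n(A)\asymp m^{-2s}\asymp(m/n)^\alpha+Am/n\asymp m_n^{-2s}+(A/n)^{2s/(2s+1)}. \tag{4}$$

We now describe the *private M-smoother*. Take a measurable score $\psi:\mathbb R\to[-1,1]$ with $E\psi(Z_1)=0$ and $c_\psi=E[Z_1\psi(Z_1)]\ne0$. Use (3) with $A=4/(c_\psi\varepsilon_n)^2$, and put $\kappa=\tanh(\varepsilon_n/2)$ and $p=1/\log m$. To *report* $u\in[-1,1]$, holder $i$ sends one bit $X_i\in\{-1,1\}$ with mean $\kappa u$. Let $P_m$ be the projection of $\mathbb R^n$ onto sampled trigonometric polynomials of degree at most $m$. Let $D_i$ be public independent Bernoulli($p$) variables.

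*Round 1.* Holders with $D_i=1$ report $\operatorname{sign}y_i$. Put $\xi_i=D_iX_i/(p\kappa)$, $h=2\Phi-1$ with $\Phi$ the standard normal distribution function, and $M_0=\sup_{\mathcal G}\|g\|_\infty$. Clip the entries of $P_m\xi$ to $[-h(M_0),h(M_0)]$, apply $h^{-1}$ entrywise, and apply $P_m$ again. Call the result $\tilde g$.

*Round 2.* The other holders report $\psi(y_i-\tilde g_i)$. Set

$$y_i^*=\tilde g_i+\frac{(1-D_i)X_i}{(1-p)\kappa c_\psi},\qquad \hat g_\psi(t)=\frac1n\sum_{i=1}^ny_i^*\sum_kw_ke^{2\pi\mathrm ik(t-t_i)}.$$

This is a one-step version of a kernel M-estimator. It satisfies (2) because $(1+\kappa)/(1-\kappa)=e^{\varepsilon_n}$.

**Theorem 2** *Let $n\varepsilon_n^2\to\infty$, and suppose that $d>0$ or $\varepsilon_n\to0$.*

1. *IMSE of M-smoothers:* $\ \sup_{\mathcal G}E\int_0^1(\hat g_\psi-g)^2dt\le(1+o(1))R_n\big(4/(c_\psi\varepsilon_n)^2\big)$.
2. *Minimax risk:* $\ r_n(\varepsilon_n)\sim R_n(2\pi/\varepsilon_n^2)$, *and $\psi=\operatorname{sign}$ attains it.*

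**Corollary 1** *If $d>0$ and $n\varepsilon_n^2\to\infty$, then $r_n(\varepsilon_n)/r_n(\infty)\to1$ if and only if $\varepsilon_n(n/m_n)^d\to\infty$. In that case every $\hat g_\psi$ is asymptotically minimax even among estimators based on the raw data. If $d=0$, then $\liminf r_n(\varepsilon)/r_n(\infty)>1$ for every fixed $\varepsilon<\infty$.*

Thus the equivalence of scores found by Beran, Ghosh & Sibbertsen survives randomization down to $\varepsilon_n\gg n^{-4d/(5-2d)}$ when $s=2$.

To cover all decision problems at once, define

$$\Delta_n(\varepsilon)=\inf\ \sup_{g\in\mathcal G}\|\mathcal L_g(y')-\mathcal L_g(y)\|_{TV}.$$

Here the infimum is over all $\varepsilon$-protocols and all randomized functions $y'$ of $X$. Since $X$ is itself a randomized function of $y$, $\Delta_n\to0$ means that some private experiment is asymptotically equivalent to (1). Let

$$\varepsilon_n^*=m_n^{1/4}(m_n/n)^d=n^{(\alpha-8sd)/(8s+4\alpha)}.$$

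**Theorem 3** *Let $d>0$.*

1. *Sufficiency: Suppose that $s>3d$, that $f$ is differentiable on $(0,\pi)$ with $|f'(\lambda)|\le C\lambda^{-2d-1}$, and that $\varepsilon_n/(\varepsilon_n^*\log n)\to\infty$. Then $\Delta_n(\varepsilon_n)\to0$, and a protocol without interaction achieves this.*
2. *Insufficiency: If $\varepsilon_n$ is bounded and $\varepsilon_n=O(\varepsilon_n^*)$, then $\liminf\Delta_n(\varepsilon_n)>0$.*

The sign of $\alpha-8sd$ now gives

**Corollary 2** *Let $d>0$ and $s>3d$, let $f$ satisfy the derivative bound in Theorem 3, and fix $\varepsilon\in(0,\infty)$. Then $\Delta_n(\varepsilon)\to0$ if and only if $d>1/(8s+2)$.*

The factor $m_n^{1/4}$ reflects the fact that a relative change of variance $o(m^{-1/2})$ is undetectable in $m$ Gaussian coordinates. The same fact underlies sample amplification (Axelrod et al. 2020).

## 3 Appendix

Constants $c,C>0$ do not depend on $n$, $g$ or the protocol. Functions are identified with their vectors of values at the $t_i$. We write $\|u\|$ for the Euclidean norm, $\|u\|_n=n^{-1/2}\|u\|$, and $\hat u(\lambda)=\sum_ju_je^{-\mathrm ij\lambda}$ for the transform of a vector. Integrals in $\lambda$ are over $[-\pi,\pi]$ with respect to $d\lambda/2\pi$. The assumptions give $f\asymp|\lambda|^{-2d}$. Put $\sigma^2=\frac12\inf f>0$. For $\tau\ge0$,

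$$u^*\Sigma u=\int|\hat u|^2f,\qquad u^*(\Sigma+\tau^2I)^{-1}u=\sup_z\frac{|z^*u|^2}{z^*(\Sigma+\tau^2I)z}\le\int\frac{|\hat u|^2}{f+\tau^2}. \tag{5}$$

For $-n/2<k\le n/2$ let $\lambda_k=2\pi k/n$, $f_k=f(2\pi\bar k/n)$ and $\varphi_k=n^{-1/2}(e^{\mathrm ij\lambda_k})_j$. With distances taken modulo $2\pi$,

$$|\hat\varphi_k(\lambda)|^2\le Cn(1+n|\lambda-\lambda_k|)^{-2},\qquad\sum_k|\hat\varphi_k(\lambda)|^2=n. \tag{6}$$

For $g\in\mathcal G$ we have $\tilde\theta_k:=n^{-1/2}\varphi_k^*g=\sum_l\theta_{k+ln}$. The Cauchy–Schwarz inequality gives $\sum_k|\tilde\theta_k-\theta_k|^2\le Cn^{-2s}$, and hence

$$\sum_k\bar k^{2s}|\tilde\theta_k|^2\le C,\qquad\|g-P_Mg\|_n\le CM^{-s},\qquad\|g-P_Mg\|_\infty\le CM^{1/2-s}. \tag{7}$$

**Lemma 1** *(a) Let $M\ge1$. On the span of $\{\varphi_k:\bar k\ge M\}$, $u^*\Sigma u\le C(n/M)^{2d}\|u\|^2$. On the span of $\{\varphi_k:\bar k\le M\}$, $u^*\Sigma^{-1}u\le C(M/n)^{2d}\|u\|^2$.*

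*(b) As $|k|\to\infty$ and $k/n\to0$, $\varphi_k^*\Sigma\varphi_k\sim f_k$ and, uniformly in $\tau\ge0$, $\varphi_k^*(\Sigma+\tau^2I)^{-1}\varphi_k\le(1+o(1))/(f_k+\tau^2)$.*

Proof: (a) Use (5), (6) and the Cauchy–Schwarz inequality. In the first case $|\hat u|^2\le C(n/M)\|u\|^2$ for $|\lambda|\le\pi M/n$, and $f\le C(n/M)^{2d}$ elsewhere. In the second case $|\hat u|^2\le CM\|u\|^2/(n\lambda^2)$ for $|\lambda|\ge4\pi M/n$, and $1/f\le C(M/n)^{2d}$ elsewhere.

(b) Put $\lambda=x\lambda_k$ in (5). On $|x-1|\le|k|^{-1/2}$ we have $f/f_k\to1$ uniformly. Elsewhere, $1$, $f/f_k$ and $(f_k+\tau^2)/(f+\tau^2)$ are at most $C(|x|^{-2d}+|x|^{2d})$. By (6), the integral of this bound against $|\hat\varphi_k|^2$ over that region is $O(|k|^{-1/2})$. ∎

### Proof of Theorem 1

*Step 1: splitting the errors.* Let $Z=V+W$ with independent centred Gaussian vectors having positive definite covariances $\Gamma$ and $B$. Let $J(z)$ be the information of $X$ for $z$ when $y=z+W$. We use Stam's (1959) argument to show that, for positive definite $\Lambda$,

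$$J(z)\le\Lambda\ \text{ for all }z\quad\Longrightarrow\quad\mathcal I(\mu)\le(\Gamma+\Lambda^{-1})^{-1}. \tag{8}$$

Write $u=u_1+u_2$, let $y=\mu+tu+Z$, and reveal $V+tu_1$ together with $X$. The information of this pair for $t$ at $0$ is $u_1^T\Gamma^{-1}u_1+E\,u_2^TJ(\mu+V)u_2$, and it is at least $u^T\mathcal I(\mu)u$. Now (8) follows from

$$\min_{u_1+u_2=u}\big(u_1^T\Gamma^{-1}u_1+u_2^T\Lambda u_2\big)=u^T(\Gamma+\Lambda^{-1})^{-1}u. \tag{9}$$

Suppose that $B$ is block diagonal. By (2), the likelihood $\ell_z(x)=E\prod_iq_i(x,z_i+W_i)$ factorizes over the blocks. Let $S_i=\partial_i\log\ell_z$. For $i,j$ in different blocks, $\partial_i\partial_j\ell_z=\ell_zS_iS_j$. Differentiating $\int\ell_zd\nu=1$ therefore gives

$$J_{ij}(z)=0\quad\text{for }i,j\text{ in different blocks}. \tag{10}$$

Differentiation under the integral is allowed because all the densities (2) lie within a factor $e^{n\varepsilon}$ of one another.

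*Step 2: arbitrary $\varepsilon$.* Take $B=\sigma^2I$. For fixed $z$ and given $X$, the $W_i$ are independent. Their densities lie within a factor $e^{\varepsilon}$ of the $N(0,\sigma^2)$ density. Since $S_i=E(W_i|X)/\sigma^2$, we get

$$\operatorname{var}(W_i|X)\ge e^{-\varepsilon}\sigma^2,\qquad J(z)\le\sigma^{-2}\min\{1-e^{-\varepsilon},(e^\varepsilon-1)^2\}\,I. \tag{11}$$

By (8), the inequality of the theorem holds with $\tau^2=\sigma^2/(e^\varepsilon-1)>0$.

*Step 3: small $\varepsilon$.* Fix $\eta\in(0,1)$. Choose an even trigonometric polynomial $f^\circ$ with $0<f^\circ<f-\sigma^2$ and $\sigma^2+\int f^\circ\ge1-\eta$. By the Fejér–Riesz theorem, $f^\circ=|\sum_{j=0}^ra_je^{\mathrm ij\lambda}|^2$ with real $a_j$. Partition $\mathbb Z$ into blocks of $K$ consecutive integers. With independent standard normal $\zeta_l,\zeta_i'$, put

$$W_i=\sigma\zeta_i'+\sum_la_{i-l}\zeta_l,$$

where only those $l$ are kept for which $\{l,\dots,l+r\}$ lies in one block. Then $B$ is block diagonal, $\sigma^2I\le B\le(\sigma^2+\max f^\circ)I$, and $\Gamma=\Sigma-B$ is positive definite. Also $B_{ii}\ge1-\eta$, except at no more than $2r$ positions per block. The $O$-terms below depend only on $\sigma$, $f^\circ$ and $K$.

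Fix $x$, $z$ and a block $b$. Up to a constant factor, $q_j(x,z_j+W_j)=\exp u_j(W_j)$ with $|u_j|\le\varepsilon/2$. For $i\in b$,

$$S_i=\frac{E[(B^{-1}W)_i\exp\sum_{j\in b}u_j(W_j)]}{E\exp\sum_{j\in b}u_j(W_j)}=\sum_{j\in b}E[(B^{-1}W)_iu_j(W_j)]+O(\varepsilon^2).$$

Since $E[(B^{-1}W)_i|W_j]=\delta_{ij}W_j/B_{jj}$, this is

$$S_i=s_i+O(\varepsilon^2),\qquad s_i=\frac{E[W_iu_i(W_i)]}{B_{ii}},\qquad|s_i|\le\frac{\varepsilon}{\sqrt{2\pi B_{ii}}}.$$

Now replace $(W_j)_{j\in b}$ by independent normal variables with the same variances. The law of $X$ changes by a density factor $1+O(\varepsilon)$. The new scores are again $s_i+O(\varepsilon^2)$, with the same $s_i$, and they are orthogonal by (10). Hence $J_{ij}=O(\varepsilon^3)$ for distinct $i,j\in b$. So $J(z)\le\Lambda$ for a diagonal matrix $\Lambda$, free of $z$, with

$$\Lambda_{ii}=(1+O(\varepsilon))\,\varepsilon^2/(2\pi B_{ii}).$$

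As $B$ is bounded, $\Gamma+\Lambda^{-1}\ge\Sigma+(1-O(\varepsilon^2))\Lambda^{-1}$. By (8) and (9), every splitting $u=u_1+u_2$ satisfies

$$u^T\mathcal I(\mu)u\le u_1^T\Sigma^{-1}u_1+(1+O(\varepsilon))\frac{\varepsilon^2}{2\pi}\sum_i\frac{u_{2,i}^2}{B_{ii}}.$$

Average this over the $K$ translates of the partition. For each $i$, the average of $1/B_{ii}$ is at most $\omega=(1-\eta)^{-1}+2r/(K\sigma^2)$. By (9), the inequality of the theorem holds with $\tau^2=(1-O(\varepsilon))2\pi/(\omega\varepsilon^2)$. Here $\omega$ can be made arbitrarily close to one. Finally, define $\tau^2(\varepsilon)$ as the largest admissible value not exceeding $2\pi/\varepsilon^2$. ∎

### Proof of Theorem 2 and Corollary 1

We use Pinsker's saddle point identity (Pinsker 1980; Belitser & Levit 1995):

$$R_n(A)=\min_{(l_k)}\Big\{Q\sup_k\frac{(1-l_k)^2}{\bar k^{2s}}+\sum_kl_k^2v_k\Big\}=\max_{\mathcal G}\sum_k\frac{v_k|\theta_k|^2}{v_k+|\theta_k|^2}. \tag{12}$$

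The extrema are attained at $l_k=w_k$ and at $|\theta_k|^2=\gamma_k^2:=v_k((m/\bar k)^s-1)_+$.

From now on $Z=V+W$ with $B=\sigma^2I$.

**Lemma 2** *Given $V$, let $\xi_1,\dots,\xi_n$ be independent with $|\xi_i|\le b$. Suppose that $E(\xi_i|V)$ is a $C$-Lipschitz function of $V_i$. For $2\le M<n/2$ and $r<\infty$, every entry of $P_M(\xi-E\xi)$ has $L^r$ norm at most $C_r\{b(M/n)^{1/2}+(M/n)^{\alpha/2}\log M\}$.*

Proof: A row $l$ of $P_M$ has $\|l\|^2\le CM/n$ and $\sum|l_i|\le C\log M$. Hoeffding's inequality, given $V$, handles $l^T(\xi-E(\xi|V))$. If $|u_i|\le C|l_i|$ for all $i$, splitting (5) at $|\lambda|=M/n$ gives $u^T\Gamma u\le C(M/n)^\alpha\log^2M$. This bounds the squared Lipschitz constant of $l^TE(\xi|V)$ as a function of $\Gamma^{-1/2}V$. Gaussian concentration finishes the proof. ∎

*Upper bound.* Put $\delta=m^{-s}$ and $a=\tilde g-g$. All bounds are uniform over $\mathcal G$. Note that $\kappa^{-2}\le1+4/\varepsilon_n^2$. Also $m/n=o(\delta^2)$, by (4) and because $d>0$ or $\varepsilon_n\to0$.

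The periodic Sobolev space of order $s>1/2$ is a Banach algebra and $h$ is entire, so (7) holds for $h\circ g$ as well. In Round 1, $E\xi_i=h(g(t_i))$. Lemma 2 with $b=1/(p\kappa)$, together with (4) and (7), gives

$$E\|a\|_n^4\le C\delta^4\log^4m.$$

Since $a-P_ma=P_mg-g$, we have $\|a\|_\infty\le Cm^{1/2}(\|a\|_n+\delta)$. With products of vectors taken entrywise, it follows that

$$E\|a^2\|_n^2\le Cm\delta^4\log^4m=o(\delta^2). \tag{13}$$

Let $\Psi(v)=E\psi(v+W_1)/c_\psi$. This function has bounded derivatives of all orders, $E\Psi(V_i)=0$ and $E\Psi'(V_i)=1$. Put $\chi_i=(1-D_i)/(1-p)$. Given $V$, $D$ and the first round, the bits of the second round are independent with means $\kappa c_\psi\Psi(V_i-a_i)$. A Taylor expansion gives

$$y_i^*-g(t_i)=\Psi(V_i)+(\chi_i-1)\Psi(V_i)+\zeta_i+a_iU_i+O(a_i^2),\qquad U_i=1-\chi_i\Psi'(V_i). \tag{14}$$

Here the $\zeta_i$ are conditionally independent and centred, with variances at most $((1-p)\kappa c_\psi)^{-2}$.

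Take $M=m\log m$. Frequencies of $U$ above $2M$ do not contribute to $P_m(P_Ma\cdot U)$. As $U$ is bounded, (7) gives

$$\|P_m(aU)\|_n\le\|a\|_n\|P_{2M}U\|_\infty+CM^{-s}.$$

We have $EU=0$ and $M\le n^{1-c}$, so Lemma 2 with large $r$ yields $E\|P_{2M}U\|_\infty^4=O(n^{-c'})$ for some $c'>0$. Thus $E\|P_m(aU)\|_n^2=o(\delta^2)$. In view of (13), the last two terms in (14) are negligible.

The first three terms in (14) are centred and mutually uncorrelated. The second and third have diagonal covariance matrices, with sum at most $\{(1+o(1))A+C\}I$. In the Hermite expansion of $\Psi(V_i)$, the linear term is $V_i$, whose covariance is at most $\Sigma$.

The remainder $\Psi(V_i)-V_i$ has a spectral density $f^{\rm r}$ which is a summable combination of convolution powers, of order at least two, of the normalized spectral density of $V$. By Young's inequality, $f^{\rm r}\in L^q$ for some $q>1/(2d)$ if $d>0$, and for $q=\infty$ if $d=0$. The function $n^{-1}\sum_{|k|\le m}|\hat\varphi_k|^2$ is at most one and has integral $O(m/n)$. By Hölder's inequality, the remainder therefore contributes $O((m/n)^{1-1/q})=o(\delta^2)$ to the integrated variance.

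By Lemma 1, the integrated variance of the three terms is thus at most $(1+o(1))\sum w_k^2v_k$. The squared bias of the linear smoother is at most $(1+o(1))Qm^{-2s}$. Now (12) proves part 1. For $\psi=\operatorname{sign}$ we have $c_\psi^2=2/\pi$, so $A=2\pi/\varepsilon_n^2$. Applying the smoother with $A=0$ to $y$ itself shows that $r_n(\infty)\le(1+o(1))R_n(0)$ for all $d\ge0$.

*Lower bound.* We follow the method of Belitser & Levit (1995). Let $d\ge0$ and use (3) with $A=\tau^2(\varepsilon_n)$. Fix a small $\eta>0$. For $\eta m\le k\le(1-\eta)m$, let the coefficients of $\sqrt2\cos2\pi kt$ and $\sqrt2\sin2\pi kt$ be independent copies of $(1-\eta)^{1/2}\gamma_k\zeta$. Here $\zeta$ is centred, with variance one, a smooth compactly supported density, and Fisher information at most $1+\eta$. All other coefficients are zero.

The Sobolev sum then has mean at most $(1-\eta)Q$ and terms of size $O(1/m)$. By Hoeffding's inequality, $P(g\notin\mathcal G)\le e^{-cm}=o(m^{-2s})$. An estimator may be projected onto $\mathcal G$, which makes the loss bounded. Hence the minimax risk is at least the infimum of the Bayes risks, less $o(m^{-2s})$.

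By the van Trees inequality (Gill & Levit 1995), the Bayes risk for one coefficient is at least the reciprocal of its mean data information plus its prior information. By Theorem 1 and Lemma 1(b), the two data informations at frequency $k$ have average at most $(1+o(1))/v_k$. By convexity, the Bayes risk is at least

$$(1+o(1))\frac{1-\eta}{1+\eta}\sum_{\eta m\le|k|\le(1-\eta)m}\frac{v_k\gamma_k^2}{v_k+\gamma_k^2}\ \ge\ (1-C\eta^\alpha-o(1))R_n(A).$$

Letting $\eta\to0$ gives

$$r_n(\varepsilon_n)\ge(1+o(1))R_n(\tau^2(\varepsilon_n)). \tag{15}$$

The same argument with $A=0$ gives $r_n(\infty)\sim R_n(0)$.

It remains to show that $R_n(\tau^2(\varepsilon_n))\sim R_n(2\pi/\varepsilon_n^2)$. Along subsequences with $\varepsilon_n\to0$, this follows from Theorem 1 and (12). Along subsequences with $\varepsilon_n\ge c$, we have $d>0$ and both arguments are bounded, so both sides are asymptotic to $R_n(0)$. This proves part 2.

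*The corollary.* If $A=o((n/m_n)^{2d})$, insert the weights for $A=0$ into the minimum in (12). This gives $R_n(A)\sim R_n(0)$. If $A\ge c(n/m_n)^{2d}$ along a subsequence, insert the $\gamma_k$ for $A=0$ into the maximum. The terms with $m/4\le|k|\le m/2$ form a fixed share of $R_n(0)$, and each grows by a factor bounded away from one. The other terms do not decrease. So $\liminf R_n(A)/R_n(0)>1$ along that subsequence. Theorem 2 and (15) now give all the assertions. ∎

### Proof of Theorem 3, part 1

Write $m=m_n$. Let $T=2\sqrt{\log n}$, let $\psi_T(x)=\max(-T,\min(x,T))$ be Huber's score, and put $\tau=2T^2/\varepsilon_n$. Holder $i$ releases

$$X_i=\psi_T(y_i)+\tau N_i,$$

where the $N_i$ are independent with density proportional to $\exp(-\int_0^x\psi_T)$. Noise of this form was proposed by Gowtham et al. (2022). Its log density is $T$-Lipschitz, so (2) holds.

The law of $N_i$ is within $O(n^{-2})$ of $N(0,1)$ in total variation, and $P(\max|y_i|>T)\to0$ uniformly over $\mathcal G$. We may therefore assume that $X\sim N(g,S)$ with $S=\Sigma+\tau^2I$. With $\eta=\tau^2(m/n)^{2d}$, the hypothesis on $\varepsilon_n$ says that $\eta\sqrt m\to0$.

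*Step 1: reduction to estimation in a weak norm.* Let $L=(\Sigma S^{-1})^{1/2}$ and $|e|_*=\|\Sigma^{-1/2}(I-L)e\|$. For a matrix $H$ put $y'=LX+(I-L)HX$. Writing $X=g+S^{1/2}\zeta$ with $\zeta\sim N(0,I)$, we find

$$\Sigma^{-1/2}(y'-g)=\zeta+\Sigma^{-1/2}(I-L)(HX-g)=\zeta+b+J\zeta,$$

where the vector $b$ and the matrix $J$ satisfy $\|b\|^2+\operatorname{tr}JJ^T=E|HX-g|_*^2$. If this tends to zero, so does the Kullback–Leibler divergence of $\mathcal L_g(y')$ from $\mathcal L_g(y)$. So it suffices to show that

$$\inf_H\sup_{\mathcal G}E|HX-g|_*^2\to0.$$

This risk is convex in $H$ and affine in $gg^T$. By (7), $gg^T$ lies in the compact convex set of matrices $\Theta\ge0$ with $\sum\bar k^{2s}\varphi_k^*\Theta\varphi_k\le Cn$. By the minimax theorem we may let $H$ depend on $\Theta$. The choice $H=\Theta(\Theta+S)^{-1}$ gives an error covariance that is at most $\Theta$ and at most $S$. It thus remains to prove that $E|e|_*^2\to0$, uniformly over centred random vectors $e$ with

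$$\operatorname{cov}(e)\le S,\qquad\sum_k\bar k^{2s}E|\varphi_k^*e|^2\le Cn. \tag{16}$$

Since $0\le I-L\le I-L^2=\tau^2S^{-1}$ and these matrices commute with $\Sigma$,

$$|\Sigma z|_*^2\le\min\{z^*\Sigma z,\ \tau^2\|z\|^2,\ \tau^4z^*\Sigma^{-1}z\}. \tag{17}$$

*Step 2: the $\varphi_k$ are nearly eigenvectors.* Put $\rho_k=\varphi_k-\Sigma\varphi_k/f_k$. We claim that for some $\beta>0$,

$$|\rho_k|_*^2\le C\frac{(\tau^2/f_k)^\beta}{\bar kf_k}. \tag{18}$$

Let $z=\Sigma^{-1}\rho_k$, and let $\mathcal P$ be the space of transforms of vectors in $\mathbb C^n$. Comparing inner products shows that $\hat z$ is the orthogonal projection onto $\mathcal P$, in $L^2(f)$, of

$$u=\hat\varphi_k\,(1/f-1/f_k).$$

Let $\Pi$ be the ordinary Fourier projection onto $\mathcal P$. It is bounded on $L^2(|\lambda|^a)$, uniformly in $n$ and in $a$ from compact subsets of $(-1,1)$ (Hunt, Muckenhoupt & Wheeden 1973). We use a perturbation argument of the type due to Shneiberg (1974). For complex $t$ in a fixed disc about zero, the operators $\Pi_t=f^{-t}\Pi f^t$ on $L^2(f)$ are analytic in $t$ and uniformly bounded. By Schwarz's lemma, $\|\Pi_t-\Pi_0\|\le C|t|$.

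Take $t=\beta/2$ and $v=f^{-t}\hat z$. Then $\Pi_tv=v$. Moreover $v-f^{-t}u$ is orthogonal to $\Pi_{-t}v$, which lies in $f^t\mathcal P$. Hence, in $L^2(f)$,

$$\|v\|^2=\langle f^{-t}u,\Pi_{-t}v\rangle+\langle v,(\Pi_t-\Pi_{-t})v\rangle\le C\|f^{-t}u\|\|v\|+C\beta\|v\|^2.$$

Fix $\beta\in(0,1)$ so small that $C\beta\le1/2$ and $2d(1+\beta)<1$. Then $\int|\hat z|^2f^{1-\beta}\le C\int|u|^2f^{1-\beta}$.

Split $\hat z=\Pi(\hat z1_{f\le\tau^2})+\Pi(\hat z1_{f>\tau^2})$, and apply the first two bounds in (17) to the respective parts. This gives

$$|\rho_k|_*^2\le C\int|\hat z|^2\min(f,\tau^2)\le C\tau^{2\beta}\int|u|^2f^{1-\beta}.$$

Let $\omega=2\pi\bar k/n$. By (6), $|\hat\varphi_k(\lambda)|^2\le C/\{n(|\lambda|-\omega)^2\}$. By the assumptions on $f$ and $f'$, $|1/f-1/f_k|$ is at most $C\omega^{2d-1}\big||\lambda|-\omega\big|$ for $|\lambda|\le2\omega$, and at most $C|\lambda|^{2d}$ otherwise. The last integral is therefore at most $Cn^{-1}\omega^{2d(1+\beta)-1}$, which proves (18).

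*Step 3: summation.* For $M=1,2,4,\dots$ let $e_M=\sum_{M\le\bar k<2M}(\varphi_k^*e)\varphi_k$. On this range $f_k\asymp F_M:=(n/M)^{2d}$. Put $\eta_M=\tau^2/F_M=\eta(M/m)^{2d}$ and $M_*=m^{1+1/(4d)}$. By (16),

$$E\|e_M\|^2/F_M\le Cm(m/M)^{2s-2d}. \tag{19}$$

For $M>M_*$ we use $|e_M|_*^2\le e_M^*\Sigma^{-1}e_M$. Lemma 1(a) and (19) give

$$\sum_{M>M_*}(E|e_M|_*^2)^{1/2}\le Cm^{(3d-s)/(4d)}\to0.$$

For $M\le M_*$ we have $\eta_M\le\eta\sqrt m\to0$. By (16) and Lemma 1(a), the coefficient vector of $e_M$ has covariance at most $CF_MI$. In particular $E\|e_M\|^2/F_M\le CM$. Write, with sums over $M\le\bar k<2M$,

$$e_M=\Sigma\Big(\sum_k(\varphi_k^*e)\varphi_k/f_k\Big)+\sum_k(\varphi_k^*e)\rho_k.$$

By the third bound in (17) and Lemma 1(a), the first term has squared $|\cdot|_*$-norm at most $C\eta_M^2\|e_M\|^2/F_M$. By (18), the second has mean square at most $CF_M\sum_k|\rho_k|_*^2\le C\eta_M^\beta$. With (19),

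$$E|e_M|_*^2\le C\eta^2m\min\{(M/m)^{1+4d},(m/M)^{2s-6d}\}+C\eta_M^\beta.$$

Since $s>3d>0$, the square roots sum over dyadic $M\le M_*$ to at most $C\eta\sqrt m+C(\eta\sqrt m)^{\beta/2}\to0$. Minkowski's inequality completes the proof. ∎

### Proof of Theorem 3, part 2

Write $m=m_n$ and $N=2\lfloor m\rfloor+1$. Let the columns of $O$ be a real orthonormal basis of the range of $P_m$, and put $\Omega=O(O^T\Sigma^{-1}O)^{-1/2}$. Then

$$\Omega^T\Sigma^{-1}\Omega=I,\qquad\Omega\Omega^T\le\Sigma,\qquad\Omega^T\Omega\le O^T\Sigma O.$$

By Lemma 1(a), $\Omega^T\Omega$ has trace at most $Cm(n/m)^{2d}$ and norm at most $Cn^{2d}$.

Let $\vartheta\sim N(0,a^2I_N)$, and let $g$ be the trigonometric polynomial of degree at most $m$ with sample vector $\Omega\vartheta$. Its Sobolev sum is at most $m^{2s}\|\Omega\vartheta\|^2/n$. This bound has mean at most $Ca^2$ and variance $O(m^{-\alpha})$. We fix $a>0$ so small that $P(g\in\mathcal G)\to1$.

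The statistic $U=Ry$, with $R=\Omega^T\Sigma^{-1}$, is sufficient for $\vartheta$. With $b=a^2/(1+a^2)$,

$$\vartheta=bU+\sqrt b\,\xi, \tag{20}$$

where $\xi\sim N(0,I_N)$ is independent of $(y,X,y')$. We first show that $X$ cannot determine $U$ accurately.

Put $\eta=\min\{1/2,(m/n)^{2d}/\varepsilon_n^2\}$. The hypothesis gives $\eta N\ge c\sqrt N$. Since $\eta\Omega\Omega^T+\sigma^2I\le\Sigma$, we can write

$$Z=\sqrt\eta\,\Omega\zeta+V'+W$$

with independent Gaussian terms, $\zeta\sim N(0,I_N)$ and $W\sim N(0,\sigma^2I)$. Reveal $\mathcal S=(\vartheta,V')$. Estimating $U$ then amounts to estimating the centred Gaussian vector $Y=\sqrt\eta\,\zeta+RW$. Let

$$\mathcal E=E\|Y-E(Y|X,\mathcal S)\|^2,\qquad H=E\|RW\|^2.$$

If $\zeta$ is revealed too, the $W_i$ are conditionally independent, and (11) gives $\mathcal E\ge e^{-\varepsilon_n}H$.

Next, as $\varepsilon_n$ is bounded, (11) shows that the information of $X$ for $\zeta$, given $\mathcal S$, has trace at most $C\eta\varepsilon_n^2\operatorname{tr}\Omega^T\Omega\le CN$. By the van Trees inequality and convexity, $E\|\zeta-E(\zeta|X,\mathcal S)\|^2\ge cN$. Thus $\sqrt{\mathcal E}\ge\sqrt{c\eta N}-\sqrt H$. The two bounds together give

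$$\mathcal E\ge c(\eta N+H)=cE\|Y\|^2.$$

Let $Y'$ be a conditionally independent copy of $Y$ given $(X,y',\mathcal S)$. Then $E\|Y-Y'\|^2=2\mathcal E$ and $E\|Y-Y'\|^4\le48(E\|Y\|^2)^2$. By the Paley–Zygmund inequality, $P(\|Y-Y'\|^2\ge\mathcal E)\ge c$. The triangle inequality now shows that $U'=Ry'$ satisfies

$$P\big(\|U'-U\|^2\ge c\sqrt N\big)\ge c. \tag{21}$$

By (20), $\|\vartheta-bU\|^2/b$ is $\chi^2_N$, so it is at most $N$ with probability tending to $1/2$. Given $(y,y')$, the variable $\|\vartheta-bU'\|^2/b$ is noncentral $\chi^2_N$ with noncentrality $b\|U-U'\|^2$. Its distribution function decreases in the noncentrality. By (21) and the central limit theorem,

$$\limsup P\big(\|\vartheta-bU'\|^2/b\le N\big)\le\tfrac12-c.$$

Hence the laws of $(\vartheta,y)$ and $(\vartheta,y')$ remain a fixed distance apart in total variation, whatever the protocol and the randomization. Since $P(g\in\mathcal G)\to1$, we conclude that $\liminf\Delta_n(\varepsilon_n)>0$. ∎
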